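# The Number of Neighbors Needed for Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of embedding $n$ random points of $\mathbb R^d$, $d\ge2$, from distance comparisons among $K$ nearest neighbors. Arias-Castro (2017) obtained consistency for $K\gg\sqrt{n\log n}$ and asked for the smallest $K$ that works. We show that, up to logarithmic factors, it is $n^{1/(3d+1)}$ for quadruple comparisons and $n^{1/(2d+1)}$ for triple comparisons. Between $\log n$ and this threshold, the comparisons determine the points up to a conformal map, and no better. We also show that this intermediate regime disappears when all neighborhoods have the same radius.

## 1 Introduction

Ordinal embedding, or non-metric multidimensional scaling, places $n$ items in $\mathbb R^d$ using only the outcomes of comparisons between their distances. Say the items are unknown points $x_1,\dots,x_n\in\mathbb R^d$, and $\mathcal C\subset[n]^4$ lists the comparisons that were made. A map $\phi$ from the items to $\mathbb R^d$ is an *exact embedding* if
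$$\|x_i-x_j\|<\|x_k-x_\ell\|\ \Rightarrow\ \|\phi(x_i)-\phi(x_j)\|\le\|\phi(x_k)-\phi(x_\ell)\|,\qquad\forall(i,j,k,\ell)\in\mathcal C.\tag{1}$$
A similarity transformation changes no comparison. The most one can hope for is therefore *consistency*: as $n\to\infty$, every exact embedding should be close to a similarity.

Consistency is well understood when all comparisons are made. Shepard (1966) argued for it in a continuum model. Kleindessner and von Luxburg (2014) proved it for quadruple comparisons, and Arias-Castro (2017) for triple comparisons, meaning those with $k=i$. See Ellenberg and Jain (2019) for rates, and Arias-Castro, Berenfeld and Kane (2023) for more general domains.

Our subject is local comparisons. Let $N_K(i)$ index the $K$ items nearest to $x_i$, including $x_i$ itself. The *quadruple design* consists of all $(i,j,k,\ell)$ with $j,k,\ell\in N_K(i)$. The *triple design* keeps those with $k=i$, so that each item ranks its own neighbors. Arias-Castro (2017) introduced the quadruple design and, working with a fixed-radius version of it, obtained consistency for $K\gg\sqrt{n\log n}$. Finding the minimum $K$ is one of the two main problems left open in that paper.

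The closest other work concerns the unweighted neighbor graph. Terada and von Luxburg (2014) argue that $K\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ suffices there, and Hashimoto, Sun and Jaakkola (2015) prove this for an estimator based on random walks. In experiments $K$ is often of order $\log n$, as in Anderton, Pavlu and Aslam (2018). We know of no published necessary condition beyond connectivity of the graph.

Our first contribution settles the problem up to logarithmic factors, in every dimension $d\ge2$. The threshold is
$$K\approx n^{1/(qd+1)},\qquad q=3\text{ for quadruples},\quad q=2\text{ for triples}.$$
In the plane this gives $n^{1/7}$ and $n^{1/5}$. The exponent has a simple interpretation. A neighborhood has radius about $r=(K/n)^{1/d}$. A point takes part in about $K^q$ comparisons, which leave it room to move by about $rK^{-q}$. On one neighborhood, a conformal map departs from a similarity by about $r^2$. The threshold is where these two lengths agree.

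Our second contribution describes what is lost below the threshold. As soon as $K\gg\log n$, every nonconstant limit of exact embeddings is conformal. Below the threshold, conversely, every conformal embedding that extends past the boundary of the domain is such a limit. For instance, a sample from a disc can be rearranged to fill an ellipse without changing a single local comparison.

Our third contribution concerns the fixed-radius version, which turns out not to be equivalent to the nearest-neighbor one. There, any number of neighbors $\gg\log n$ gives consistency.

Section 2 contains the results and the shorter proofs, Section 3 the longer proofs, and Section 4 some open questions.

## 2 Theory

Fix $d\ge2$ and a bounded connected set $U\subset\mathbb R^d$ that is a union of open balls of radius $h>0$. The points $x_1,x_2,\dots$ are iid with a density on $U$ that is bounded away from $0$ and $\infty$, and $\Omega_n=\{x_1,\dots,x_n\}$. With $K=K_n$ and $q\in\{2,3\}$ as above, set
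$$r=(K/n)^{1/d},\qquad\theta=K^{-q}/r=(n/K^{qd+1})^{1/d}.$$
Unless stated otherwise, constants $c,C>0$ depend only on $U$ and the bounds on the density. We write *whp* for "with probability $1-O(n^{-2})$". Such events hold almost surely for all large $n$.

A similarity is a map $S(x)=\lambda Ox+b$, with $O$ orthogonal and *scale* $\lambda\ge0$. For a nonconstant $\phi:\Omega_n\to\mathbb R^d$, define
$$\operatorname{err}(\phi)=\inf_S\ \frac{\max_i\|\phi(x_i)-S(x_i)\|}{\operatorname{diam}\phi(\Omega_n)}\le1.$$
Let $E_n$ be the supremum of $\operatorname{err}(\phi)$ over nonconstant exact embeddings. An embedding is *faithful* if it reproduces the data completely: the points $\phi(x_i)$ have the same sets $N_K(i)$ as the $x_i$, and (1) holds with strict inequality.

A map is *isotonic* on a set if it satisfies (1) for all quadruples of that set, and *weakly isotonic* if it does so for all triples. We need two preliminary facts.

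**Lemma 1.** *There are constants $c_0,R,r_0$ with the following property. Suppose $K\ge\log n$ and $r\le r_0$, and set $\rho=c_0r$. Then whp every point of $U$ is within $C(\log n/n)^{1/d}$ of $\Omega_n$, and for all $i$,*
$$\{j:\|x_j-x_i\|<2\rho\}\subset N_K(i)\subset\{j:\|x_j-x_i\|\le Rr\}.$$

This standard fact follows from Chernoff's inequality and a union bound, since a ball of radius $s\le h$ centered in $U$ has probability between $cs^d$ and $Cs^d$. On this event, an exact embedding is isotonic ($q=3$) or weakly isotonic ($q=2$) on the sample points in any ball of radius $\rho$.

**Lemma 2.** *For every $\eta>0$ there is $\varepsilon>0$ such that the following holds. If $\psi$ is weakly isotonic on a finite $\varepsilon$-dense subset of the unit ball, then $\max\|\psi-S\|\le\eta\lambda$ for some similarity $S$ of scale $\lambda$.*

*Proof.* Otherwise, take counterexamples $\psi_m$ with $\varepsilon_m\to0$, normalized so that their images contain $0$ and have diameter $1$. By (Arias-Castro, 2017, Lem 4),
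$$\|\psi_m(x)-\psi_m(x')\|\le C(\|x-x'\|+\sqrt{\varepsilon_m})^{1/d}.$$
The Arzelà–Ascoli argument gives a subsequence converging uniformly to a continuous, weakly isotonic map of the ball, whose image has diameter $1$. By (Arias-Castro, 2017, Th 1), a weakly isotonic map on a dense subset of a bounded connected open set is a similarity. The limit is thus a similarity of positive scale, a contradiction. ∎

### 2.1 The consistency threshold

**Theorem 1.** *Consider the quadruple design ($q=3$) or the triple design ($q=2$).*

*(a) For any $K$, whp $E_n\le C(\theta\log n+r)$.*

*(b) If $K\le n^{2/(qd+2)}$, that is, if $r\le\theta$, then whp there is a faithful embedding $\phi$ with*
$$\operatorname{err}(\phi)\ge c\min(1,\ \theta/\log^2n).$$

In the range of (b), the worst-case error is therefore $\min(1,\theta)$ up to logarithmic factors. Since $E_n$ is nonincreasing in $K$, we obtain the threshold.

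**Corollary 1.** *Almost surely,*
$$K\gg(n\log^dn)^{1/(qd+1)}\ \Rightarrow\ E_n\to0,$$
$$K=O\big((n/\log^{2d}n)^{1/(qd+1)}\big)\ \Rightarrow\ \liminf E_n>0.$$

For part (a) we follow the plan of Arias-Castro (2017), fitting a similarity on each small ball and comparing the fits along a chain. The gain comes from the local estimate. For $N$ points in a ball, the one available there is of order $(\log N/N)^{1/d}$. We replace it with the following.

**Proposition 1.** *Let $z_1,\dots,z_N$ be iid uniform in the unit ball. For every $A>0$ there is $C=C(d,A)$ such that, for large $N$, the following holds with probability at least $1-N^{-A}$. For every isotonic ($q=3$) or weakly isotonic ($q=2$) map $\psi$ on these points, there is a similarity $S$ of scale $\lambda$ with*
$$\frac1N\sum_i\|\psi(z_i)-S(z_i)\|\le C\lambda N^{-q}\log N.$$

The exponent $2$ for triples was suggested by the experiments of Ellenberg and Jain (2019). Proposition 1 and Theorem 1(a) are proved in Section 3.

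### 2.2 Bending a configuration

We now prove Theorem 1(b). A conformal map can only upset local comparisons that are nearly tied. We show that these form small clusters, and we then move each cluster by a single similarity.

Fix $R'>0$ and let $\tau=c_1K^{-q}$. Consider two distinct pairs of sample points, $\{x_i,x_j\}$ and $\{x_k,x_\ell\}$, whose union has diameter at most $R'r$. When $q=2$, require that the pairs share a point. They form a *near tie* if
$$\big|\|x_i-x_j\|^2-\|x_k-x_\ell\|^2\big|\le\tau r^2.$$
A shared point is called the *apex*. Link two points if they belong to a common near tie, and call the connected components *clusters*.

**Lemma 3.** *If $c_1$ is small enough, depending on $R'$, then whp every cluster has diameter at most $R'r\lceil3\log n\rceil$.*

*Proof.* Use $r$ as the unit of length, so that each point has density at most $CK/n$. Take a shortest chain of near ties $T_1,T_2,\dots$ leading from a point $x$ to another point of its cluster. Only consecutive members of the chain intersect, and only $T_1$ contains $x$. Each $T_m$ brings between $1$ and $q$ new points, and for $m\ge2$ its other points lie in $T_{m-1}$. So each step has a bounded number of combinatorial types.

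We bound the expected number of ways to make a step, given the earlier points. There are three cases.

*(i) Some new point is not an apex.* Given the other points, it lies in a spherical shell of volume at most $C\tau$, because $d\ge2$. Each of the other new points contributes a factor $CK$. The expected number is at most $CK^q\tau=Cc_1$.

*(ii) The only new point is the apex, and the other two are at distance $s\ge1/K$.* The apex lies in a slab of width $\tau/s$. The expected number is at most $CK^2\tau\le Cc_1$.

*(iii) As in (ii), but with $s<1/K$.* The two close points were both new at the preceding step, since only consecutive members of the chain intersect. That step is therefore of type (i). We count the two steps together and ignore the near-tie condition in the first. The expected number is at most
$$CK^q\int_{\|v\|<1/K}\frac{K\tau}{\|v\|}\,dv\le CK^{q+2-d}\tau\le Cc_1.$$

The first $m$ steps thus split into at least $m/2$ blocks, each contributing a factor $Cc_1$. The expected number of such initial segments is at most $nC^mc_1^{m/2}$, which is at most $ne^{-m}$ for small $c_1$. Take $m=\lceil3\log n\rceil$. ∎

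**Proposition 2.** *Suppose $K\ge\log n$ and $r\le r_0$, and fix $\Lambda\ge1$. Whp the following holds, with constants depending also on $\Lambda$. Let $F:U\to\mathbb R^d$ be $\Lambda$-bi-Lipschitz, and suppose that for each $x\in U$ there is a similarity $S_x$ with*
$$\|F(x')-S_x(x')\|\le t\|x'-x\|^2,\qquad\forall x'\in U.\tag{2}$$
*If $t\le c\,\theta/\log^2n$, there is a faithful embedding $\phi$ with $\max_{\Omega_n}\|\phi-F\|\le Ctr^2\log^2n$.*

*Proof.* Take $R'=4\Lambda^2R$. In each cluster choose a point $x$, and let $\phi=S_x$ on that cluster. By (2) and Lemma 3,
$$\|\phi-F\|\le e:=Ctr^2\log^2n.$$
Choosing $c$ small makes $e$ as small a multiple of $\tau r$ as we wish. Every $S_x$ has scale at least $1/\Lambda$.

Consider a comparison among points of diameter at most $R'r$, with an apex if $q=2$. If it is a near tie, all its points are moved by the same similarity, so it is strictly preserved. If not, the two distances differ by at least $\tau r/2R'$. Let $x$ be one of its points. On all of its points $\|\phi-S_x\|\le e+t(R'r)^2\le2e$, so the comparison is again strictly preserved. In particular, two neighbors of an item never get the same image, as they would be tied when seen from a third point.

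It remains to compare $j\in N_K(i)$ with an index $k$ such that $\|x_k-x_i\|>R'r/2$. In that case
$$\|\phi(x_k)-\phi(x_i)\|\ge2\Lambda Rr-2e>\Lambda Rr+2e\ge\|\phi(x_j)-\phi(x_i)\|.$$
So the sets $N_K(i)$ are unchanged. ∎

*Proof of Theorem 1(b).* An embedding that is faithful for some $K$ is faithful for any smaller $K$, so we may assume $K\ge\log n$. For a unit vector $a$, consider the Möbius map
$$F_t(x)=\frac{x+t\|x\|^2a}{1+2t\,a\cdot x+t^2\|x\|^2}=x+tQ(x)+O(t^2),\qquad Q(x)=\|x\|^2a-2(a\cdot x)x.$$
For small $t$, the expansion holds in $C^2$ on a ball containing $U$. Thus $F_t$ is $2$-bi-Lipschitz. Being conformal, it satisfies (2) with $Ct$ in place of $t$.

Take $t=c\min(1,\theta/\log^2n)$. Proposition 2 gives a faithful $\phi$ with $\|\phi-F_t\|=o(t)$. Since $Q$ is not affine and $\Omega_n$ becomes dense, the uniform distance on $\Omega_n$ from $Q$ to the affine maps is at least some $c'>0$. The distance from $\phi$ to the affine maps is then at least $c't-Ct^2-o(t)\ge c't/2$. Finally, $\operatorname{diam}\phi(\Omega_n)\le C$. ∎

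### 2.3 Ordinal embedding below the threshold

Conformal maps are in fact the only obstruction. Say that $\phi_n\to F$ *locally uniformly* if $\max_{\Omega_n\cap V}\|\phi_n-F\|\to0$ for every compact $V\subset U$.

**Theorem 2.** *In either design, the following hold almost surely.*

*(a) Suppose $K\gg\log n$. Any sequence of exact embeddings $\phi_n$ with values in a fixed bounded set has a locally uniformly convergent subsequence. If $d\ge3$, every limit is constant or a Möbius transformation. If $d=2$, every limit is holomorphic or antiholomorphic.*

*(b) Suppose $K\ll(n/\log^{2d}n)^{1/(qd+1)}$. Then every injective conformal map defined on a neighborhood of $\bar U$ is a uniform limit of faithful embeddings.*

When $U$ is a disc, part (b) and the Riemann mapping theorem show that a faithful embedding can fill any Jordan domain with analytic boundary. Very little long-range information is needed to remove this ambiguity.

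**Corollary 2.** *In Theorem 2(a), suppose that $\phi_n$ also respects the triple comparisons among $x_1,\dots,x_{m_n}$, where $m_n\to\infty$ arbitrarily slowly. Then every limit is a similarity.*

Indeed, a limit is continuous and is weakly isotonic on the dense set $\{x_i:i\ge1\}$, so (Arias-Castro, 2017, Th 1) applies.

### 2.4 Neighborhoods of a fixed radius

In the fixed-radius version, comparisons are made within distance $s_n$, and the embedding must also keep adjacent pairs no longer than non-adjacent ones:
$$\|x_i-x_j\|<s_n\le\|x_k-x_\ell\|\ \Rightarrow\ \|\phi(x_i)-\phi(x_j)\|\le\|\phi(x_k)-\phi(x_\ell)\|.\tag{3}$$
For an $\varepsilon_n$-dense sample, (Arias-Castro, 2017, Th 4) gives consistency when $s_n\gg\sqrt{\varepsilon_n}$. But (3) provides a unit of length shared by all neighborhoods, which nearest-neighbor data do not. This rules out bending.

**Theorem 3.** *Let $\Omega_n\subset U$ be any finite $\varepsilon_n$-dense sets, and let $\varepsilon_n\ll s_n\to0$. Suppose that $\phi_n$ is nonconstant, satisfies (3), and is weakly isotonic on every subset of $\Omega_n$ of diameter less than $s_n$. Then $\operatorname{err}(\phi_n)\to0$.*

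For iid points, the condition holds as soon as $ns_n^d\gg\log n$.

## 3 More proofs

### 3.1 Proof of Proposition 1

We use only the comparisons that are nearly tied. Each gives an almost linear, one-sided constraint on the displacements of the points. The directions of these constraints nearly cancel, which forces them to hold, on average, as approximate equalities. A discrete inequality of Korn type then shows that only similarities can achieve this.

Let $\Delta=\Delta_N$ be any sequence with $\log N\ll\Delta\le\log^2N$, and in this subsection set $\tau=\Delta N^{-q}$. It suffices to prove the proposition with $\Delta$ in place of $\log N$. Indeed, if it failed along a subsequence with constants $C_N\to\infty$, the choice $\Delta=\min(\sqrt{C_N},\log N)\log N$ would give a contradiction.

An event is *typical* if its probability is at least $1-N^{-A}$ for large $N$, where $A$ can be made as large as we like by increasing the constants. Terms $o(1)$ are deterministic.

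**Tight tuples.** Let $B$ be the unit ball and $p=q+1$. For $\zeta\in\bar B^p$, define
$$\begin{aligned}D(\zeta)&=\|\zeta_1-\zeta_2\|^2-\|\zeta_3-\zeta_4\|^2,&\chi(\zeta)&=1,&&\text{if }p=4;\\D(\zeta)&=\|\zeta_1-\zeta_2\|^2-\|\zeta_1-\zeta_3\|^2,&\chi(\zeta)&=\|\zeta_2-\zeta_3\|,&&\text{if }p=3.\end{aligned}$$
Call $\zeta$ *tight* if $|D(\zeta)|\le\tau\chi(\zeta)$, and give it the weight
$$w(\zeta)=(1-\operatorname{diam}\zeta)_+\min_{a<b}\|\zeta_a-\zeta_b\|.$$
Write $\nabla_a$ for the gradient in $\zeta_a$, and $\zeta_{-e}$ for $\zeta$ without its $e$th entry. In expectations, $\zeta$ is uniform on $B^p$. Given $\zeta_{-e}$, tightness confines $\zeta_e$ to a shell or a slab of volume $O(\tau)$. So for every $e$,
$$\mathbb P(\zeta\text{ is tight}\mid\zeta_{-e})\le C\tau.\tag{4}$$

**Lemma 4.** *Let $\Psi$ be continuous on $\bar B^p$ and let $e\in[p]$. For either choice of sign, as $\tau\to0$,*
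$$\tau^{-1}\,\mathbb E\big[w\Psi\,1\{0<\pm D\le\tau\chi\}\mid\zeta_{-e}\big]\to\frac1{\operatorname{Vol}(B)}\int_{\{\zeta_e\in B:\,D=0\}}\frac{w\Psi\chi}{\|\nabla_eD\|}\,d\sigma,$$
*where $\sigma$ is surface measure. The convergence is uniform in $\zeta_{-e}\in\bar B^{p-1}$, and the limit is continuous.*

*Proof.* Both claims follow if the convergence holds when, simultaneously, $\tau\to0$ and $\zeta_{-e}$ tends to a given point. If that point has two equal entries or diameter at least $1$, then $w\to0$ uniformly, and the limit is $0$ by (4).

Otherwise $\{D=0\}$ is a hyperplane or a sphere of radius in $(0,1)$, so it meets $\partial B$ in a $\sigma$-null set. Use Cartesian or polar coordinates for $\zeta_e$, with $D$ as the normal coordinate. On each normal line, the set $\{0<\pm D\le\tau\chi\}$ has length $(\chi+o(1))\tau$ in that coordinate. Dominated convergence concludes. ∎

For a tuple $I=(i_1,\dots,i_p)$ of distinct indices, let $z_I=(z_{i_1},\dots,z_{i_p})$. Call $I$ tight if $z_I$ is.

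**Lemma 5.** *Let $\Phi$ be a measurable function with $|\Phi|\le1$ that vanishes off the tight tuples, and let $a,b\in[p]$, possibly equal. Define $N\times N$ matrices by*
$$M_{ij}=\sum_{I:\,i_a=i,\ i_b=j}\Phi(z_I),\qquad\bar M_{ij}=\mathbb E[M_{ij}\mid z_i,z_j].$$
*Typically, $\|M-\bar M\|\le C\sqrt{\Delta\log N}=o(\Delta)$ in operator norm.*

*Proof.* We first show that, typically, no two indices lie together in more than a constant number $C_0$ of tight tuples. Fix the two indices and their positions in the tuple.

If $p=3$, then by (4) the probability of $k$ tight completions is at most $(CN\tau)^k$. If $p=4$, the completions are the edges of a graph on the other indices. A graph with $2k^2$ edges contains a matching or a star with $k$ edges. These have probability at most $(CN^2\tau)^k$ and $N(CN\tau)^k$, respectively. All three bounds are at most $N(C\Delta/N)^k$, so a large constant $k$ suffices.

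Next we decouple. Choose $e\notin\{a,b\}$. For $P\subset[N]$, define $M^P$ and $\bar M^P$ by keeping only the tuples with $i_e\in P$ and all other entries outside $P$. Then $M-\bar M$ is $2^p$ times the average of $M^P-\bar M^P$ over all $P$. The norms of these matrices never exceed $2N^p$. By Markov's inequality, it is enough to prove that the bound is typical for each fixed $P$, uniformly in $P$.

Condition on the points outside $P$. Then $M^P=\sum_{l\in P}M_l$, where $M_l$ collects the tuples with $i_e=l$, and the $M_l$ are independent. Let $M_l'=M_l$ if all absolute row and column sums of $M_l$ are at most $C_0$, and $M_l'=0$ otherwise. By the first step, typically $M_l'=M_l$ for all $l$. By Markov's inequality, typically the truncation also changes the conditional mean of the sum by at most $1$ in norm.

We have $\|M_l'\|\le C_0$. By (4), each absolute row or column sum of $M_l$ has conditional mean at most $CN^{p-2}\tau=C\Delta/N$. Hence the symmetric matrices $\sum_l\mathbb E\,M_l'M_l'^\top$ and $\sum_l\mathbb E\,M_l'^\top M_l'$ have absolute row sums, and so norms, at most $C\Delta$. The matrix Bernstein inequality (Tropp, 2012, Th 1.6) gives
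$$\mathbb P\Big(\Big\|\sum_l(M_l'-\mathbb EM_l')\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{C(\Delta+t)}\Big).$$
So $M^P$ is typically within $C\sqrt{\Delta\log N}$ of its conditional mean.

It remains to compare this conditional mean with $\bar M^P$. Its $(i,j)$ entry is a sum of at most $m$ terms, each bounded by $C\tau$. Here $m=N^{p-2}$ if $a\ne b$. If $a=b$, then $m=N^{p-1}$ and the matrix is diagonal. A point other than $z_i,z_j$ affects at most $Cm/N$ of the terms. By the bounded differences inequality, typically every entry is within $Cm\tau\sqrt{\log N/N}$ of $\bar M^P_{ij}$. The resulting error has norm at most $C\Delta\sqrt{\log N/N}=o(1)$. ∎

**Linearization.** For $u=(u_1,\dots,u_N)\in(\mathbb R^d)^N$, define
$$L_I(u)=\sum_a\nabla_aD(z_I)\cdot u_{i_a},\qquad\|u\|_1=\frac1N\sum_i\|u_i\|,\qquad\|u\|_2^2=\frac1N\sum_i\|u_i\|^2.$$
For numbers $X_I$, define the weighted average
$$\langle X_I\rangle=\frac1{N\Delta}\sum_{I\text{ tight}}w(z_I)X_I.$$
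By Lemma 4, the following limits as $\tau\to0$ are uniform and continuous:
$$G(x)=\lim\tau^{-1}\sum_a\mathbb E\big[w1_{\rm tight}\nabla_aD\,\nabla_aD^\top\mid\zeta_a=x\big],$$
$$H(x,y)=\lim\tau^{-1}\sum_{a\ne b}\mathbb E\big[w1_{\rm tight}\nabla_aD\,\nabla_bD^\top\mid\zeta_a=x,\ \zeta_b=y\big].$$
Given $x\in\bar B$ and a nonzero vector, there is a tuple with $\zeta_2=x$, other entries in $B$, $D=0$ and $w>0$, for which $\nabla_2D=2(x-\zeta_1)$ is not orthogonal to that vector. So $G(x)$ is positive definite, uniformly in $x$ by compactness.

Apply Lemmas 4 and 5 to $w1_{\rm tight}$ multiplied by $1$, by the entries of $\nabla_aD\,\nabla_bD^\top$, and by the entries of $\operatorname{sign}(D)\nabla_aD$. In the last case the two signs cancel in Lemma 4. We find that, typically, for all $f,g\in[0,\infty)^N$ and all $u,\xi\in(\mathbb R^d)^N$,
$$\Big\langle\sum_af_{i_a}\Big\rangle\le C\|f\|_1,\qquad\Big\langle\sum_a|\nabla_aD(z_I)\cdot u_{i_a}|\Big\rangle\ge c\|u\|_1,\tag{5}$$
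$$\Big\langle\sum_{a\ne b}f_{i_a}g_{i_b}\Big\rangle\le C\|f\|_1\|g\|_1+o(1)\|f\|_2\|g\|_2,\tag{6}$$
$$\big|\langle\operatorname{sign}(D(z_I))\,L_I(u)\rangle\big|\le o(1)\|u\|_1,\tag{7}$$
$$\Big|\langle L_I(\xi)L_I(u)\rangle-\frac1N\sum_i\xi_i\cdot\Big(G(z_i)u_i+\frac1N\sum_jH(z_i,z_j)u_j\Big)\Big|\le o(1)\|\xi\|_2\|u\|_2.\tag{8}$$
Here (5) and (7) come from the case $a=b$ of Lemma 5, which controls each index separately. The second part of (5) also uses $|\nabla_aD\cdot u_i|\ge c(\nabla_aD\cdot u_i)^2/\|u_i\|$.

Typically, too, the empirical and uniform measures differ by at most $N^{-1/4}$ on every axis-parallel box. We work on all these events from now on.

An *infinitesimal similarity* is a field $v(x)=\kappa x+Wx+b$ with $\kappa\in\mathbb R$ and $W$ skew-symmetric. We identify a field $v$ with the vector $(v(z_i))_i$.

**Lemma 6.** *For large $N$, every $u$ orthogonal to the infinitesimal similarities satisfies $\|u\|_1\le C\langle|L_I(u)|\rangle$.*

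*Proof.* Otherwise there are $N\to\infty$, configurations as above, and orthogonal vectors $u$, with $\|u\|_1=1$ and $\langle|L_I(u)|\rangle\to0$.

*Large entries.* This step adapts the expander argument of Berinde et al. (2008). For $t>0$, let $u''$ keep the entries with $\|u_i\|>t$, and let $u'=u-u''$. Isolating the largest entry of a tuple gives
$$\sum_a|\nabla_aD\cdot u''_{i_a}|\le|L_I(u)|+C\sum_{a\ne b}1\{\|u_{i_a}\|>t\}\min(\|u_{i_a}\|,\|u_{i_b}\|).$$
Let $\pi(s)$ be the fraction of indices with $\|u_i\|>s$. Each term of the last sum equals
$$\int_0^\infty1\{\|u_{i_a}\|>\max(s,t)\}\,1\{\|u_{i_b}\|>s\}\,ds.$$
By (5) and (6), uniformly in $t$,
$$c\|u''\|_1\le o(1)+\int_0^\infty(C\pi(t)+o(1))\,\pi(s)\,ds\le C/t+o(1).$$
We have $\|u'\|_2\le\sqrt t$. Let $t\to\infty$ so slowly that $\sqrt t$ times the $o(1)$ in (8) tends to $0$. Then $\|u''\|_1\to0$, and $\langle|L_I(u')|\rangle\to0$ by (5).

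*A continuous limit.* Define
$$v_N(x)=-G(x)^{-1}\frac1N\sum_jH(x,z_j)u_j'.$$
Apply (8) to $u'$ and take the supremum over all $\xi$ with $\max_i\|\xi_i\|\le1$. This gives $\|u'-v_N\|_1\to0$. The fields $v_N$ are bounded and equicontinuous, so a subsequence converges uniformly to a continuous field $v$. Then $\|u-v\|_1\to0$, and by (5),
$$\langle L_I(v)^2\rangle\le C\langle|L_I(v)|\rangle\to0.$$
On the other hand, by (8) and the convergence of the empirical measure, $\langle L_I(v)^2\rangle$ tends to
$$\lim_{\tau\to0}\tau^{-1}\,\mathbb E\Big[w1_{\rm tight}\Big(\sum_a\nabla_aD\cdot v(\zeta_a)\Big)^2\Big].$$
This limit is therefore $0$. By Lemma 4 and continuity, $\sum_a\nabla_aD\cdot v(\zeta_a)=0$ at every $\zeta\in B^p$ with $D=0$ and $w>0$.

*Identifying the limit.* When $p=4$, let $\zeta_3\to\zeta_1$. In both cases we obtain, for $x,y,y'\in B$,
$$(y-x)\cdot(v(y)-v(x))=(y'-x)\cdot(v(y')-v(x))\quad\text{if }\|y-x\|=\|y'-x\|<1/2.\tag{9}$$
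Take $y'=2x-y$. It follows that, along any chord of $B$, the component of $v$ in the direction of the chord locally preserves midpoints, and so is affine. By (9), intersecting chords have the same slope. Hence there is $\kappa$ such that
$$(y-x)\cdot(v(y)-v(x))=\kappa\|y-x\|^2,\qquad\forall x,y\in B.$$
The field $g(x)=v(x)-v(0)-\kappa x$ then satisfies $x\cdot g(y)=-y\cdot g(x)$, so it is linear and skew-symmetric. Thus $v$ is an infinitesimal similarity.

Orthogonality and $\|u-v\|_1\to0$ now force $v=0$. This contradicts $\|u\|_1=1$. ∎

**Conclusion.** If $\psi$ is constant there is nothing to prove. Otherwise, by Lemma 2, we may compose $\psi$ with a similarity so that $\psi=\mathrm{id}+o(1)$ uniformly. Let $S$ be a similarity minimizing $\|\psi-S\|_2$. Then $\|S-\mathrm{id}\|_2=o(1)$, and since $S$ is affine, $S=\mathrm{id}+o(1)$ uniformly on $B$.

Set $u_i=S^{-1}(\psi(z_i))-z_i$, so that $\max_i\|u_i\|=o(1)$. The first-order condition for $S$ says that $u$ is orthogonal to the infinitesimal similarities.

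Let $I$ be tight and put $\epsilon_I=\operatorname{sign}D(z_I)$, which is almost surely nonzero. Since $\psi$ respects this comparison and $D$ is a quadratic form,
$$0\le\epsilon_ID(z_I+u_I)=|D(z_I)|+\epsilon_IL_I(u)+\epsilon_ID(u_I).$$
This bounds the negative part of $\epsilon_IL_I(u)$, and therefore
$$|L_I(u)|\le\epsilon_IL_I(u)+4\tau+o(1)\sum_a\|u_{i_a}\|.$$
Averaging, with (5) and (7), gives $\langle|L_I(u)|\rangle\le C\tau+o(1)\|u\|_1$. By Lemma 6, $\|u\|_1\le C\tau=C\Delta N^{-q}$, as required. ∎

### 3.2 Auxiliary results

Both lemmas below have close analogues in Arias-Castro (2017).

**Lemma 7.** *There are $\gamma,C>0$, depending only on $d$, with the following property. Let $T$ be affine, and suppose that every ball of radius $\gamma s$ inside $B(y,s)$ contains a point where $\|T\|\le e$. Then the linear part of $T$ has norm at most $Ce/s$, and $\|T(x)\|\le Ce(1+\|x-y\|/s)$ for all $x$.*

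*Proof.* Choose such points near the vertices of a regular simplex inscribed in $B(y,s/2)$. After scaling by $1/s$, they form an affine basis with bounded condition number. ∎

**Lemma 8.** *Fix $y_\star\in U$. For all small $\rho$ and every $x\in U$, there is a path of length at most $C$ from a point of $B(x,\rho)$ to $y_\star$, such that $B(y,\rho)\subset U$ for every $y$ on the path.*

*Proof.* Let $Y=\{y:B(y,h)\subset U\}$. Take a finite $(h/2)$-net of $Y$, and join each of its points to $y_\star$ by a polygonal path in $U$. These finitely many paths stay at a positive distance from $\partial U$.

Given $x$, choose $y'\in Y$ with $x\in B(y',h)$. Start at the point of $[y'x]$ at distance $\min(\|x-y'\|,h-\rho)$ from $y'$. Go straight to $y'$, then straight to the nearest point of the net, and then to $y_\star$. ∎

### 3.3 Proof of Theorem 1(a)

Since $E_n\le1$, we may assume that $\theta\log n+r$ is below a small constant. In particular $K\ge n^{1/(qd+1)}$. Set $\delta=K^{-q}\log n=o(1)$, and let $\rho$ be as in Lemma 1.

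**Local fits.** The sampling distribution is a mixture of the uniform distribution on $U$, with a fixed positive weight, and another distribution. Call a point *marked* if it comes from the uniform component. Whp, every ball of radius $\gamma\rho/4$ in $U$ contains at least $cK$ marked points.

Take a cubic grid with covering radius $\rho/20$. A *cell* is a ball of radius $\rho/2$ that is centered at a node and contained in $U$. There are $O(n)$ cells, and by Lemma 1 each holds at most $K$ points. Given their number, the marked points in a cell are iid uniform.

Apply Proposition 1, with $A$ large, and a union bound. Whp, for every exact embedding $\phi$ and every cell, there is a similarity $S$ of scale $\lambda$ such that $\|\phi-S\|$ averages at most $C\lambda\rho\delta$ over the marked points of the cell. Fix $\phi$, and fix one such similarity for each cell.

**Chaining.** Let $x\in\Omega_n$, and take the path of Lemma 8, starting at some $y\in B(x,\rho)$. Sample it at spacing $\rho/10$ and round to the grid. This gives cells $B_1,\dots,B_m$, with $m\le C/\rho$, such that:

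- $B_1\subset B(y,\rho)$;
- $B_m$ does not depend on $x$;
- consecutive cells share a ball of radius $\rho/4$.

Let $S_k$ and $\lambda_k$ be the similarity and scale attached to $B_k$. Every ball of radius $\gamma\rho/4$ in $B_k\cap B_{k+1}$ contains a marked point where $\|S_k-S_{k+1}\|\le C(\lambda_k+\lambda_{k+1})\rho\delta$. By Lemma 7,
$$|\lambda_k-\lambda_{k+1}|+\sup_U\|S_k-S_{k+1}\|\le C(\lambda_k+\lambda_{k+1})\delta.$$
As $m\delta\le C\theta\log n$ is small, we get $\lambda_k\le2\lambda_m$ for all $k$, and then
$$\sup_U\|S_1-S_m\|\le C\lambda_m\theta\log n.$$

**The point $x$.** The sample is $o(\rho)$-dense in $B(y,\rho)$. Lemma 2 gives a similarity $S_0$ of scale $\lambda_0$ with $\|\phi-S_0\|\le o(1)\lambda_0\rho$ at all sample points of that ball. Comparing $S_0$ and $S_1$ on $B_1$ with Lemma 7,
$$|\lambda_0-\lambda_1|+\rho^{-1}\sup_{B(y,\rho)}\|S_0-S_1\|\le o(1)(\lambda_0+\lambda_1).$$
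Altogether,
$$\|\phi(x)-S_m(x)\|\le C\lambda_m(\theta\log n+r),\qquad\forall x\in\Omega_n.$$
If $\lambda_m=0$, then $\phi$ is constant. Otherwise the same bound gives $\operatorname{diam}\phi(\Omega_n)\ge c\lambda_m$, and the result follows. ∎

### 3.4 Proof of Theorem 2

For part (b), we may assume $K\ge\log n$. By compactness, the given map is bi-Lipschitz on $\bar U$ and satisfies (2) for some fixed $t$. Since $\theta/\log^2n\to\infty$ and $r\log n\to0$, Proposition 2 gives the result.

For part (a), we use a quasiconformal interpolation, as Rodin and Sullivan (1987) did for circle packings. A continuous map $F$ in $W^{1,d}_{\rm loc}$ of a connected open set is *$\kappa$-quasiregular* if $\|\nabla F\|^d\le\kappa\det\nabla F$ almost everywhere. We need three classical facts (Reshetnyak, 1989; Rickman, 1993).

- A uniformly bounded family of $\kappa$-quasiregular maps is equicontinuous on compact sets.
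- A locally uniform limit of $\kappa$-quasiregular maps is $\kappa$-quasiregular.
- A $1$-quasiregular map is holomorphic if $d=2$, and is constant or Möbius if $d\ge3$.

Decreasing $K$ if necessary, assume that $\log n\ll K\ll n$. Then $\rho\to0$ and the sample is $o(\rho)$-dense. By Lemma 2, each ball $B(y,\rho)\subset U$ carries a similarity $S_y$ of scale $\lambda_y$, with $\|\phi_n-S_y\|\le o(1)\lambda_y\rho$ at its sample points. For two such balls with $\|y-y'\|\le\rho/2$, Lemma 7 gives
$$\|\nabla S_y-\nabla S_{y'}\|+\rho^{-1}\sup_{B(y,\rho)}\|S_y-S_{y'}\|\le o(1)\lambda_y.\tag{10}$$

Let $V$ be connected and open with $\bar V\subset U$. Take a smooth partition of unity $(\eta_y)$ indexed by the grid of Section 3.3, with $\eta_y$ supported in $B(y,\rho/4)$ and $\sum_y\|\nabla\eta_y\|\le C/\rho$. For large $n$, define $F_n=\sum_y\eta_yS_y$ on $V$. By (10), on $V\cap B(y,\rho/4)$,
$$\|F_n-S_y\|\le o(1)\lambda_y\rho,\qquad\|\nabla F_n-\nabla S_y\|\le o(1)\lambda_y.\tag{11}$$

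Since $\phi_n$ is bounded, so is $\lambda_y\rho$. Hence the $F_n$ are uniformly bounded, and $F_n-\phi_n\to0$ uniformly on $\Omega_n\cap V$. By (10) and (11), either $F_n$ is constant, or its Jacobian has constant sign and
$$\|\nabla F_n\|^d\le(1+o(1))|\det\nabla F_n|.$$
Up to a reflection, $F_n$ is therefore $(1+o(1))$-quasiregular. The three facts give the conclusion on $V$, and a diagonal argument over an exhaustion of $U$ completes the proof. ∎

### 3.5 Proof of Theorem 3

Set $\rho=s_n/2$, and define $S_y$ and $\lambda_y$ as in Section 3.4. The bounds (10) and (11) remain valid. Let $W_n$ be the path component of $y_\star$ in $\{y:B(y,\rho)\subset U\}$. It contains the paths of Lemma 8 and, for large $n$, any given compact subset of $U$.

**The scales agree.** From $y\in W_n$, follow a path in $W_n$ until it first reaches distance $2s_n$ from $y$. Any point $y'$ of this arc is linked to $y$ by a bounded number of steps of length at most $\rho/2$ between points of the arc. Indeed, in a shortest such sequence, nonconsecutive points are more than $\rho/2$ apart.

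By (10), $S_y$ therefore approximates $\phi_n$ within $o(1)\lambda_y\rho$ on $B(y',\rho)$. Choose $y'$ at distances $s_n\pm3\varepsilon_n$ from $y$. This produces one sample pair shorter than $s_n$ and one longer, both with images of length $(1+o(1))\lambda_ys_n$. Condition (3) then gives
$$\lambda_y\le(1+o(1))\lambda_{\tilde y},\qquad\forall y,\tilde y\in W_n.$$

These scales do not vanish, for otherwise $\phi_n$ would be constant by Lemma 8. Rescale and translate so that $\lambda_y=1+o(1)$ on $W_n$ and $S_{y_\star}(y_\star)=0$. Along a path of length $l$ in $W_n$, the point $S_y(y)$ then moves by at most $C(l+\rho)$. By Lemma 8, the $\phi_n$ are uniformly bounded.

**The limit is an isometry.** By (11), the singular values of $\nabla F_n$ tend to $1$ uniformly. A $C^1$ map on $B(y,s)$ with singular values in $[1/\beta,\beta]$ is $\beta$-bi-Lipschitz on $B(y,s/\beta^2)$ (John, 1968). So every subsequence of $(\phi_n)$ has a further subsequence converging locally uniformly to a local isometry. As $U$ is connected, this limit is an isometry.

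The convergence is uniform on all of $\Omega_n$. To see this, fix $s<h$. For any $x\in\Omega_n$, the path of Lemma 8 reaches distance $s$ from $\partial U$ within length $s$. The error at $x$ is thus at most $Cs+o(1)$, and $s$ is arbitrary. It follows that $\operatorname{err}(\phi_n)\to0$. ∎

## 4 Discussion

We have found, up to logarithmic factors, the number of neighbors at which local comparisons begin to determine a configuration. The lower bound concerns the set of exact embeddings: below the threshold, fitting every comparison does not guarantee consistency. It does not rule out estimators that also exploit the way the points were sampled.

Three questions remain.

- What is the exact order of the threshold? The two conditions in Corollary 1 differ by a factor $(\log n)^{3d/(qd+1)}$.
- Can the ranked neighbor lists of a sample from a curved surface patch be realized exactly in the plane when $K$ is well below $n^{1/5}$? Isothermal coordinates suggest so, but a cluster can no longer be moved by an exact similarity.
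- Among the many exact embeddings that exist below the threshold, which ones do the usual algorithms select?
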